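# The Contraction Mapping Method for Stochastic Euler Equations: A Proof from One Inequality

Claude

*Autonomous unpublished manuscript*

**Contents:** 1. Introduction; 2. Stochastic Euler equations and earlier methods; 3. The contraction theorem; 4. Some examples; 5. Conclusions.

We give a short proof of Maldonado and Moreira's theorem that the iteration defined by the stochastic Euler equations is a contraction, in the supremum norm, near the optimal policy. The hypotheses are strong interiority, uniform smoothness and a dominant diagonal condition in which the conditional expectation is measured as an operator. A counterexample shows that the theorem fails if the norm of the expected matrix is used instead. Under the same hypotheses we also prove that the derivatives of the iterates converge uniformly.

**Keywords:** Euler equation; contraction mapping; stochastic dynamic programming.
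**JEL Code:** C61; C63.

## 1. INTRODUCTION

An Euler equation links the states of three consecutive periods. Given a guess for the policy function, one can apply it twice to predict the third state and then solve the equation for the second. This defines a map $\varphi$ from guesses to guesses. Maldonado and Moreira (2003) studied it in deterministic models. The main result of Maldonado and Moreira (2006), henceforth MM, is that in stochastic models $\varphi$ is well defined and is a contraction near the optimal policy (their Lemma 3.1 and Theorem 3.2).

The proof in MM, the only one we know, differentiates $\varphi$ with respect to the guess. We avoid this by linearizing the Euler equation once, at the optimum. The result is a single inequality, (6) in the Appendix. Substitutions in it give the existence of $\varphi$, the invariance of a ball, the bound on the slope of the new policy and the contraction property.

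The printed statement needs a correction. Its hypothesis involves the norm of an expected matrix, whereas its proof uses that quantity as the norm of an operator on functions of the next shock. The two agree in the deterministic case and in the one-sector growth model. In general they differ, and with the matrix norm the theorem is false. We prove it with the operator norm, in any dimension and for any shock space. We also make explicit the uniform smoothness on which the original argument relies.

Section 2 sets out the assumptions and earlier work. Section 3 states the results, Section 4 gives two counterexamples and Section 5 concludes. The proofs are in the Appendix.

## 2. STOCHASTIC EULER EQUATIONS AND EARLIER METHODS

### 2.1. The equations and assumptions

The model consists of a convex state space $X\subset\mathbb R^n$, a measurable shock space $Z$ with transition function $Q$, a feasible set $\Omega\subset X\times X\times Z$, a discount factor $\beta\in(0,1)$ and a measurable return $F:\Omega\to\mathbb R$ that is $C^2$ in its first two arguments. We write $E_z$ for integration against $Q(z,dz')$. Fix any norm $|\cdot|$ on $\mathbb R^n$. Then $\|\cdot\|$ denotes the supremum norm of a function or the operator norm of a linear map.

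For a policy $h$, consider the equation in $y$

$$F_2(k,y,z)+\beta E_z\big[F_1\big(y,h(h(k,z),z'),z'\big)\big]=0. \tag{1}$$

Under the standard assumptions adopted in MM (Stokey and Lucas, 1989, Chapter 9), the optimal policy $g$ is continuous in $k$ and measurable in $z$, and $y=g(k,z)$ solves (1) when $h=g$. We use no other consequence of optimality.

Let $X_0\subset X$ be convex, for instance $X_0=X$. For $(k,z)\in X_0\times Z$, put $y_0=g(k,z)$, $w_0(z')=g(y_0,z')$ and

$$
\begin{aligned}
A&=F_{22}(k,y_0,z)+\beta E_z[F_{11}(y_0,w_0(z'),z')],\\
C&=F_{21}(k,y_0,z),\\
Lv&=\beta E_z[F_{12}(y_0,w_0(z'),z')\,v(z')].
\end{aligned}
$$

The operator $L$ acts on bounded measurable functions $v:Z\to\mathbb R^n$.

**Assumption S.**

(i) *There is $\epsilon>0$ such that $y\in X_0$ and $(x,y,z)\in\Omega$ whenever $k,x\in X_0$, $|x-k|\le\epsilon$ and $|y-g(k,z)|\le\epsilon$.*

(ii) *$A$ is invertible and, with suprema over $X_0\times Z$,*

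$$\text{a) }\ \sup\|A^{-1}\|\,(\|C\|+\|L\|)<1,\qquad\qquad \text{b) }\ \sup 2\|A^{-1}L\|<1 .$$

For $X_0=X$, part (i) is the strong interiority condition of MM. For smaller $X_0$ it also leaves room for policies near $g$ to take values in $X_0$. From part (ii) we need only

$$\theta:=\sup\,\max\big\{\|A^{-1}C\|+\|A^{-1}L\|,\ 2\|A^{-1}L\|\big\}<1. \tag{2}$$

**Assumption U.** *$A^{-1}$ is bounded. On the set of points $(x,y,z)$ described in **S (i)**, the second derivatives of $F$ are bounded, and they are uniformly continuous in $(x,y)$, uniformly in $z$.*

MM use such uniformity tacitly when they extend a strict bound on a supremum from $g$ to a ball around $g$. It is automatic if $\Omega$ is compact, $Q$ is Feller, $g$ and the second derivatives are jointly continuous, and $A$ is invertible on all of $X\times Z$.

***Remark* 2.1.** MM print **S (ii)** with the matrix $\beta E_z[F_{12}]$ in place of $L$. Their proof then bounds $|A^{-1}Lv|$ by $\|A^{-1}\beta E_z[F_{12}]\|\,\|v\|$ for functions $v$ that vary with $z'$. This step requires the operator norm.

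The two versions of **S** coincide when, for each $(k,z)$, the matrices $F_{12}(y_0,w_0(z'),z')$ are nonnegative multiples of a single matrix. This covers deterministic models and scalar models in which $F_{12}$ keeps one sign, such as the growth model $F=u(zf(k)-y)$.

### 2.2. Earlier methods

#### 2.2.1. The argument of Maldonado and Moreira

MM construct $\varphi$ by the implicit function theorem along rays $g+\alpha v$ and bound an explicit formula for $D_k\varphi_h$. They then compute the Gateaux derivative of $\varphi$ and apply the mean value theorem along segments of policies. Finally, they invoke the continuity of $\varphi$ at $g$ and shrink the ball. The proof below needs no derivative with respect to the policy and no separate continuity argument, and it chooses the radius only once.

#### 2.2.2. Tools from other sources

Replacing an equation $G(y)=0$ by $y=y-A^{-1}G(y)$ is the classical device for constructing implicit functions (Hildebrandt and Graves, 1927). The composition bound (5) is standard for iterative functional equations; see the proof of Theorem 1 in Tang and Zhang (2018). A case of it also appears in the last step of MM. Our argument for the convergence of derivatives follows the idea of the fiber contraction theorem of Hirsch and Pugh (1970), which Shi and Tang (2024) applied to iterative equations. We borrow these ideas but invoke no theorem from these papers.

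## 3. THE CONTRACTION THEOREM

As in MM, let $D$ be the set of measurable maps $h:X_0\times Z\to X_0$ that are $C^1$ in $k$ and satisfy $\|D_kh\|\le1$. Let

$$B(g,r)=\{h\in D:\ \|h-g\|\le r\}.$$

***Lemma* 3.1.** *Assume **S** and **U**, and let $r>0$ be sufficiently small. For every $h\in B(g,r)$ and $(k,z)\in X_0\times Z$, equation (1) has exactly one solution $y=\varphi_h(k,z)$ with $|y-g(k,z)|\le r$. Moreover, $\varphi_h\in B(g,r)$.*

***Theorem* 3.2.** *Assume **S** and **U**, and let $\eta\in(\theta,1)$. For every sufficiently small $r>0$ and all $h,f\in B(g,r)$,*

$$\|\varphi_h-\varphi_f\|\le\eta\|h-f\|,\qquad \|\varphi_h-g\|\le\eta\|h-g\|,\qquad \|D_k\varphi_h\|\le\eta .$$

The contraction is in the supremum norm, as in the proof of MM. Their concluding section also asserts $C^1$ convergence, which their stochastic argument does not address. The next result supplies it.

***Corollary* 3.3.** *Under the hypotheses of Theorem 3.2, let $h_0\in B(g,r)$ and $h_{j+1}=\varphi_{h_j}$. Then $\|h_j-g\|\le\eta^jr$, $g\in D$, and $D_kh_j\to D_kg$ uniformly.*

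***Remark* 3.1.** MM take $g\in D$ for granted. Our proofs do not use this. By Corollary 3.3, it is equivalent to $B(g,r)$ being nonempty.

## 4. SOME EXAMPLES

Both examples have $X_0=X=[-1,1]$, $\Omega=X\times X\times Z$, $\beta=1/2$, independent shocks uniformly distributed on a finite set $Z\subset\mathbb R$, and the strictly concave return

$$F(k,y,z)=-\tfrac12y^2-\tfrac12(k-zy)^2 .$$

By the intermediate value theorem, some $m\in[1,2]$ satisfies $m=1+\beta E[m/(m+z'^2)]$. Substitution shows that $V(k,z)=-mk^2/(2(m+z^2))$ solves the Bellman equation, with policy $g(k,z)=zk/(m+z^2)$. Since $|g|\le1/2$ and $|D_kg|\le1/2$, we have $g\in D$, and **S (i)** and **U** hold. Here $A=-(3/2+z^2)$ and $F_{12}=z$. Equation (1) is linear in $y$ and gives

$$\varphi_h(k,z)=\frac{zk+\tfrac12E\big[z'\,h(h(k,z),z')\big]}{3/2+z^2}. \tag{3}$$

### 4.1. The norm of the expected matrix is not enough

Let $Z=\{-9,0,9\}$, so that $E[F_{12}]=0$. With the matrix $\beta E[F_{12}]$ in place of $L$, the supremum in **S (ii.a)** is at most $1/2$ and the one in **S (ii.b)** is $0$. Thus the printed hypothesis of MM holds.

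For $0<t\le1/2$, take $h(k,z)=g(k,z)+t\operatorname{sign}z$, with $\operatorname{sign}0=0$. Then $h\in D$ and $\|h-g\|=t$. Since $h(k,0)=0$ and $E|z'|=6$, formula (3) yields

$$\varphi_h(k,0)-g(k,0)=2t .$$

Hence no small ball around $g$ is invariant, and $\varphi$ is a contraction on none of them.

### 4.2. The supremum norm cannot be replaced by the $C^1$ norm

Let $Z=\{1\}$. Then **S** holds with $\theta=3/5$, and $\varphi_h(k)=(2k+h(h(k)))/5$. Take $h(k)=g(k)+c|k|^{3/2}$ with $c>0$ small. For small constants $t>0$,

$$\varphi_{h+t}'(0)-\varphi_h'(0)=\tfrac{3}{10}\,c\,g'(0)\sqrt t ,$$

while the $C^1$ distance between $h+t$ and $h$ is $t$. So $\varphi$ is not even Lipschitz for the $C^1$ norm on any neighborhood of $g$ in $D$. This is consistent with the deterministic theorem of Maldonado and Moreira (2003), whose domain carries a uniform bound on second derivatives.

## 5. CONCLUSIONS

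Near the optimum, the Euler equation is a small Lipschitz perturbation of a linear equation. Under **S** and **U**, this one fact yields both the construction of $\varphi$ and its contraction property. Condition **S (ii.a)** keeps slopes below one. Condition **S (ii.b)** absorbs the factor two that comes from applying the guess twice. Because the error in a guess varies with the next shock, the expectation has to be measured as an operator.

## Bibliography

Hildebrandt, T. H. & Graves, L. M. (1927). Implicit functions and their differentials in general analysis. *Transactions of the American Mathematical Society*, 29:127–153.

Hirsch, M. W. & Pugh, C. C. (1970). Stable manifolds and hyperbolic sets. *Proceedings of Symposia in Pure Mathematics*, 14:133–163.

Maldonado, W. & Moreira, H. (2003). A contractive method for computing the stationary solution of the Euler equation. *Economics Bulletin*, 3(1):1–14.

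Maldonado, W. & Moreira, H. (2006). Solving Euler equations: classical methods and the $C^1$ contraction mapping method revisited. *Revista Brasileira de Economia*, 60(2).

Shi, W. & Tang, X. (2024). Smooth solutions of a class of iterative functional equations. *Aequationes Mathematicae*, 98:941–951.

Stokey, N. & Lucas, R. E., with Prescott, E. (1989). *Recursive Methods in Economic Dynamics*. Harvard University Press.

Tang, X. & Zhang, W. (2018). Continuous solutions of a second order iterative equation. *Publicationes Mathematicae Debrecen*, 93:303–321.

## APPENDIX

**Proof of Lemma 3.1 and Theorem 3.2.** Let $\eta\in(\theta,1)$ and $\delta=(\eta-\theta)/3$. Fix $(k,z)$, and with it $y_0,w_0,A,C,L$. For $x\in X_0$ and measurable $w:Z\to\mathbb R^n$, set

$$T(x,y,w)=y-A^{-1}\big(F_2(x,y,z)+\beta E_z[F_1(y,w(z'),z')]\big).$$

*The inequality.* Subtract from $F_2$ and $F_1$ their linear parts at the optimum and apply the mean value inequality. By **S (i)** and **U**, for all sufficiently small $r\le\epsilon/3$, independently of $(k,z)$,

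$$|\Delta T+A^{-1}C\,\Delta x+A^{-1}L\,\Delta w|\le\delta\,(|\Delta x|+|\Delta y|+\|\Delta w\|). \tag{4}$$

Here $\Delta$ denotes the increment between any two triples whose coordinates lie within $3r$ of those of $(k,y_0,w_0)$.

Write $h^{(2)}(x)$ for the function $z'\mapsto h(h(x,z),z')$. Let $h\in B(g,r)$, $f\in B(g,r)\cup\{g\}$ and $|x-k|\le r$. Since $X_0$ is convex, $h$ is 1-Lipschitz in the state, so

$$\|h^{(2)}(x)-f^{(2)}(k)\|\le|h(x,z)-f(k,z)|+\|h-f\|\le|x-k|+2\|h-f\|. \tag{5}$$

In particular, $h^{(2)}(x)$ lies within $3r$ of $w_0=g^{(2)}(k)$. Put $T_h(x,y)=T(x,y,h^{(2)}(x))$. The fixed points of $T_h(x,\cdot)$ are exactly the solutions of (1) at $(x,z)$. Inserting (5) in (4), and using (2) and $\theta+2\delta=\eta-\delta$, we obtain

$$\boxed{\,|T_h(x,y)-T_f(k,y')|\le(\eta-\delta)\big(|x-k|+\|h-f\|\big)+\delta\,|y-y'|\,} \tag{6}$$

for all $y,y'$ within $3r$ of $y_0$.

*Existence.* Take $x=k$ in (6). Since $T_g(k,y_0)=y_0$, the choice $f=g$, $y'=y_0$ shows that $T_h(k,\cdot)$ maps the ball $|y-y_0|\le r$ into itself. The choice $f=h$ shows that it is a $\delta$-contraction there. By Banach's theorem it has a unique fixed point $\varphi_h(k,z)$ in this ball, which lies in $X_0$. The function $\varphi_h$ is measurable, being the pointwise limit of the successive approximations started at $g$.

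*Contraction.* By continuity, $|g(x,z)-y_0|\le r$ for $x$ near $k$. For such $x$ we may insert the fixed points $y=\varphi_h(x,z)$ and $y'=\varphi_f(k,z)$ in (6), where $\varphi_g=g$. As $(\eta-\delta)/(1-\delta)\le\eta$, this gives

$$|\varphi_h(x,z)-\varphi_f(k,z)|\le\eta\,\big(|x-k|+\|h-f\|\big). \tag{7}$$

Taking $x=k$ yields $\|\varphi_h-\varphi_f\|\le\eta\|h-f\|$. The case $f=g$ yields $\|\varphi_h-g\|\le\eta\|h-g\|\le r$.

*Smoothness.* Let $G(x,y)$ be the left side of (1) at $(x,z)$. It is $C^1$ by dominated convergence. At $(k,\varphi_h(k,z))$ the matrix $G_y=A(I-D_yT_h)$ is invertible, because $\|D_yT_h\|\le\delta<1$. By (7) with $f=h$, we have $|\Delta\varphi_h|\le\eta|\Delta x|$, and therefore

$$0=G_x\Delta x+G_y\Delta\varphi_h+o(|\Delta x|).$$

Thus $D_k\varphi_h=-G_y^{-1}G_x$ exists, is continuous in $k$ and has norm at most $\eta$. Hence $\varphi_h\in B(g,r)$. ■

**Proof of Corollary 3.3.** The bound $\|h_j-g\|\le\eta^jr$ follows from Theorem 3.2. Define

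$$\sigma=\lim_{N\to\infty}\ \sup\big\{\|D_kh_i(x,z)-D_kh_j(k,z)\|:\ i,j\ge N,\ |x-k|\le1/N,\ z\in Z\big\}\le2 .$$

Below, $o(1)$ is uniform over this set of indices and points as $N\to\infty$. Let

$$M_i(x)(z')=D_kh_i(h_i(x,z),z')\,D_kh_i(x,z).$$

By (5) and the uniform convergence of $h_i$, the triple $(x,h_{i+1}(x,z),h_i^{(2)}(x))$ is within $o(1)$ of $(k,y_0,w_0)$. Differentiating (1) in the state and using **U**, we get

$$D_kh_{i+1}(x,z)=-A^{-1}C-A^{-1}L\,M_i(x)+o(1),$$

where $A,C,L$ are taken at $(k,z)$ and $L$ acts column by column. The same formula holds with $(j,k)$ in place of $(i,x)$.

Both factors of $M_i$ have norm at most one, and $|h_i(x,z)-h_j(k,z)|=o(1)$. Hence $\|M_i(x)-M_j(k)\|\le2\sigma+o(1)$. Subtracting the two formulas and using (2) gives $\sigma\le\theta\sigma$, so $\sigma=0$.

Taking $x=k$, we see that $(D_kh_j)$ is uniformly Cauchy. Since $h_j\to g$ uniformly, it follows that $g\in D$ and $D_kh_j\to D_kg$ uniformly. ■
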